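\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Proj}{\mathbf{Proj}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{Polynomial Optimization Without Lipschitz Gradient:\\ A Two-Thirds Law for First-Order Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
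\maketitle

\begin{abstract}
Polynomials are the standard examples of objectives whose gradient is not globally Lipschitz continuous. For such objectives, the sequential local optimization (SLO) framework of Zhang and Hong finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\cO(K)$ gradient evaluations. Here $K=\Delta\cL_1(Y)/\epsilon^2$, $\Delta$ is the initial gap, and $\cL_1(Y)$ is the gradient Lipschitz constant on a ball $Y$ of radius $\cO(\Delta/\epsilon)$. We prove that the dimension-free first-order complexity of polynomials of degree at most $d$, where $d\ge4$, is $\Theta(\min\{K,\,d^{1/3}K^{2/3}\})$, with absolute constants and no logarithmic factor. The upper bound is attained by a deterministic method that needs no Lipschitz constant. The lower bound holds for sums of squares, against randomized algorithms with exact arithmetic. It remains valid if each step makes many queries in parallel and uses directional derivatives of every order. When only the Lipschitz constant $\ell$ on the unit ball around the initial point is bounded, we show that the complexity is $\Theta_d\big((\ell\Delta^{d-1}\epsilon^{-d})^{2/3}\big)$ for even $d\ge4$ and small $\epsilon$. The optimal exponent of $1/\epsilon$ is therefore $2d/3$, compared with $d$ for Bregman methods and $3d/4$ for accelerated SLO.
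\end{abstract}

\section{Introduction}
Let $f:\RR^n\to\RR$ be a polynomial that is bounded below. We ask how many evaluations of $f$ and $\nabla f$ are needed to find an \emph{$\epsilon$-stationary point}, that is, a point with $\|\nabla f(x)\|\le\epsilon$, when the bound may not depend on $n$. Once the degree exceeds two, $\nabla f$ has no global Lipschitz constant. The level sets may also be unbounded, so one cannot simply restrict attention to a fixed compact set. The following two problems, on which Zhang and Hong \cite{ZH} test their methods, are typical.

\begin{example}[Tensor decomposition]\label{ex:tensor}
For a symmetric tensor $\mathcal T$ of order $k$, the objective $\|\mathcal T-\sum_i x_i^{\otimes k}\|^2$ is a sum of squares of degree $2k$.
\end{example}
\begin{example}[Linear neural networks]\label{ex:net}
For data $A$ and labels $B$, the training loss $\|B-W_k\cdots W_1A\|^2$ is a sum of squares of degree $2k$.
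\end{example}

Throughout, $x^0$ is the initial point, $\Delta\ge f(x^0)-\inf f$, and $\cL_1(C)$ is the Lipschitz constant of $\nabla f$ on a ball $C$. The central quantity is
\begin{equation}\label{eq:K}
K(f):=\max\Big\{1,\ \frac{\Delta\,\cL_1(Y)}{\epsilon^2}\Big\},\qquad Y:=B(x^0,4\Delta/\epsilon).
\end{equation}
The tolerance in \cite{ZH} is imposed on $\|\nabla f\|^2$. All rates below are converted to our convention.

\vspace{0.2cm}
\noindent\textbf{Existing Works.}
Bregman proximal gradient (BPG) methods \cite{BBT,BSTV,LFN} treat polynomials by a kernel of the same degree. The SLO framework \cite{ZH} instead works in a sequence of small balls and shows that the iterates stay within distance $\cO(\Delta/\epsilon)$ of $x^0$. Up to a slight enlargement of $Y$, its basic bound is $\cO(K(f))$. This is $\cO(\epsilon^{-d})$ in degree $d$, and an accelerated subroutine improves it to $\tilde\cO(\epsilon^{-3d/4})$. The order $\epsilon^{-d}$ was later established for BPG as well \cite{JZ}.

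For functions with \emph{globally} Lipschitz derivatives, the optimal exponents are now known. They are $2$ under a Lipschitz gradient \cite{CDHS1}, $7/4$ if the Hessian is also Lipschitz, and $5/3$ if the third derivative is. The last two rates are due to \cite{CUPG} and the works discussed there. After the partial lower bounds of \cite{CDHS2}, they were matched for deterministic algorithms in \cite{Zhou} and for randomized algorithms in \cite{ZWa,ZWb,ZSS}. These results leave two questions about polynomials open.

\vspace{0.2cm}
\noindent\textbf{(1).} Must the exponent grow with the degree, and if so, how fast? The examples of \cite{ZH,JZ} show that stationary points can be far away and that particular methods can be slow. They do not bound the complexity of arbitrary algorithms.

\vspace{0.2cm}
\noindent\textbf{(2).} Can an algorithm profit from the rigidity of polynomials? The usual lower bounds for randomized methods hide information in flat regions of the objective and neutralize distant queries by a cutoff. A polynomial allows neither device, and finitely many nonadaptive queries determine it completely.

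\vspace{0.2cm}
\noindent\textbf{Contributions.} We answer both questions.
\begin{itemize}
\item For every polynomial of degree at most $d$, where $d\ge4$, a deterministic method finds an $\epsilon$-stationary point with $\cO(\min\{K,d^{1/3}K^{2/3}\})$ evaluations, where $K=K(f)$ (Theorem \ref{thm:upper}). Its only inputs are $x^0$, $\Delta$, $\epsilon$ and $d$.
\item This bound is optimal, jointly in $K$ and $d$, up to an absolute constant (Theorem \ref{thm:lower}). The hard instances are sums of squares. Randomization, parallel queries, Hessian-vector products and higher directional derivatives do not help.
\item If $\cL_1(B(x^0,1))\le\ell$ and $d\ge4$ is even, then the complexity for small $\epsilon$ is $\Theta_d\big((\ell\Delta^{d-1}\epsilon^{-d})^{2/3}\big)$ (Theorem \ref{thm:exponent}). Thus the exponent grows linearly with the degree for every first-order algorithm. For quartics it equals $8/3$, which already exceeds the classical exponent $2$.
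\end{itemize}

The lower bounds are the main part of the paper. The upper bound combines the localization of \cite{ZH}, the ``convex until proven guilty'' principle and third-order curvature exploitation of \cite{CUPG}, and the accumulative regularization of \cite{LOZ}, which removes the logarithm. Our hard chain starts from the quartic potential of \cite{CDHS2} and, as in \cite{Zhou}, slows it down by quadratic segments. Random quadratics were used against randomized algorithms in \cite{Sim}. Adding a random polynomial to conceal hidden directions is a device of \cite{ZWb,Superfast}. In \cite{ZWb} the result is then composed with a non-polynomial map into a ball. Here the objective has to remain a lower bounded polynomial of prescribed degree on all of $\RR^n$, and in Theorem \ref{thm:exponent} its coefficients have to stay bounded as $\epsilon\to0$.

\section{An optimal method for polynomial objectives}\label{sec:upper}
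\subsection{The basic assumptions}
\begin{assumption}\label{ass}
The objective $f$ is a polynomial of degree at most $d$, where $d\ge4$, and $f(x^0)-\inf f\le\Delta$. One evaluation at $x$ returns $f(x)$ and $\nabla f(x)$.
\end{assumption}
For a sum of squares one may take $\Delta=f(x^0)$. Put $R=\Delta/\epsilon$ and
\begin{equation}\label{eq:F}
F(x):=\frac{f(x^0+Rx)-f(x^0)}{\Delta}+\frac{\|x\|^2}{9}.
\end{equation}

\begin{lemma}\label{lem:normal}
Let Assumption \ref{ass} hold and let $\hat K\ge K(f)$. Then $F(0)=0$, $F\ge-1$, and the following hold.
\begin{itemize}
\item[(i)] If $F(x)\le0$, then $\|x\|\le3$ and $f(x^0+Rx)\le f(x^0)$. If also $\|\nabla F(x)\|\le1/3$, then $x^0+Rx$ is $\epsilon$-stationary for $f$.
\item[(ii)] $\|\nabla^2F\|\le2\hat K$ on $B(0,4)$.
\item[(iii)] $|\nabla^4F(x)[e,e,e,e]|\le8d^2\hat K$ whenever $\|x\|\le7/2$ and $\|e\|=1$.
\end{itemize}
\end{lemma}
\begin{proof}
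Part (i) follows from $F(x)\ge-1+\|x\|^2/9$ and $\nabla f(x^0+Rx)=\epsilon(\nabla F(x)-2x/9)$. Part (ii) follows from \eqref{eq:K}. For (iii), let $p(s)=\nabla^2F(x+se/2)[e,e]$. By (ii), $p(\sin\theta)$ is a trigonometric polynomial of degree at most $d$ that is bounded by $2\hat K$. Bernstein's inequality \cite{BE} bounds its second derivative by $2d^2\hat K$. At $\theta=0$ this derivative equals $p''(0)=\frac14\nabla^4F(x)[e,e,e,e]$.
\end{proof}

\subsection{The algorithm}
Algorithm \ref{alg:outer} guesses $K(f)$ by doubling. For each guess it runs a fixed number of epochs. An epoch (Algorithm \ref{alg:epoch}) applies a monotone form of the accelerated method of \cite{AT} to increasingly regularized copies of $F$ on a ball of radius $D$. Afterwards it checks the convexity inequalities on which the analysis relies. We call $(u,v)$ an \emph{NC-pair} if
\begin{equation}\label{eq:nc}
F(u)<F(v)+\langle\nabla F(v),u-v\rangle-\frac\alpha2\|u-v\|^2,\qquad\alpha:=\frac1{4D}.
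\end{equation}

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{Sequential local optimization for polynomials}\label{alg:outer}
\textbf{input:} $x^0,\Delta,\epsilon,d$. Define $F$ by \eqref{eq:F}.\;
\For{$\hat K=1,2,4,\dots$}{
Set $D=\max\big\{\frac1{12}(d^2\hat K)^{-1/3},\ \frac1{16\hat K}\big\}$ and $\bar x=0$.\;
\For{$\tau=1,\dots,\lceil32/D\rceil+1$}{
Set $\bar x=\cA(F,\bar x,\hat K,D)$.\;
\lIf{$F(\bar x)\le0$ and $\|\nabla F(\bar x)\|\le1/3$}{\Return $x^0+R\bar x$}
}}
\end{algorithm2e}

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{The subroutine $\cA(F,\bar x,\hat K,D)$}\label{alg:epoch}
Set $X=B(\bar x,D)$, $z_0=\bar x$, $F_0=F$, $\mu_s=4^{s-1}\alpha$, $S=\min\{s\ge1:\mu_s\ge2\hat K\}$, $L=\mu_{S+1}$.\;
\For{$s=1,\dots,S$}{
Set $F_s=F_{s-1}+\frac{\mu_s}2\|\cdot-z_{s-1}\|^2$, $\ k_s=18\cdot2^{S-s}$, $\ y^s_0=w^s_0=z_{s-1}$.\;
\For{$k=0,\dots,k_s-1$}{
Set $\theta_k=\frac2{k+2}$ and $v^s_k=(1-\theta_k)y^s_k+\theta_kw^s_k$.\;
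Set $w^s_{k+1}=\Proj_X\{w^s_k-\nabla F_s(v^s_k)/(\theta_kL)\}$.\;
Let $y^s_{k+1}$ minimize $F_s$ over the two points $y^s_k$ and $(1-\theta_k)y^s_k+\theta_kw^s_{k+1}$.\;
}
Set $z_s=y^s_{k_s}$.\;
}
Set $z_{S+1}=\Proj_X\{z_S-\nabla F_S(z_S)/L\}$.\;
\If{one of the pairs $(y^s_k,v^s_k)$ or $(z_{s+1},v^s_k)$ is an NC-pair $(u,v)$}{
\Return a minimizer of $F$ over $\{u-De,\ u+De,\ u+7De\}$, where $e=\frac{v-u}{\|v-u\|}$.\;}
\leIf{$\|z_1-\bar x\|\ge D/2$}{\Return $z_1$}{\Return $z_S$}
\end{algorithm2e}

\subsection{Convergence analysis}
In the next two lemmas, Assumption \ref{ass} holds, $\hat K\ge K(f)$, $D$ is as in Algorithm \ref{alg:outer}, and $F(\bar x)\le0$. Since $D\le1/16$, we have $B(\bar x,8D)\subseteq B(0,7/2)$.

\begin{lemma}[Three-point test]\label{lem:test}
If $u,v\in B(\bar x,D)$ form an NC-pair and $e=(v-u)/\|v-u\|$, then
$\min\{F(u-De),F(u+De),F(u+7De)\}\le F(u)-D/16$.
\end{lemma}
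\begin{proof}
Let $\varphi(s)=F(u+se)$. By \eqref{eq:nc} and Taylor's theorem, $\varphi''(\xi)<-\alpha$ for some $\xi\in[0,2D]$. Lemma \ref{lem:normal}(ii) gives $\alpha<2\hat K$, which excludes $D=1/(16\hat K)$. Hence $1728\,d^2\hat KD^3=1$.

Let $\pi$ be the cubic Taylor polynomial of $\varphi$ at $\xi$. The second divided difference of a cubic is $\pi[a,b,c]=\frac12\pi''(\frac{a+b+c}3)$. Therefore
\[
\pi[-D,0,D]=\tfrac12\pi''(0),\qquad\pi[-D,0,7D]=\tfrac12\pi''(2D).
\]
Since $\pi''$ is affine and $\xi\in[0,2D]$, there is $b\in\{D,7D\}$ with $\pi[-D,0,b]<-\alpha/2$. On $[-D,7D]$, Lemma \ref{lem:normal}(iii) gives $|\varphi''-\pi''|\le196\,d^2\hat KD^2\le\alpha/2$. Thus $\varphi[-D,0,b]\le-\alpha/4$, and
\[
\frac{b\,\varphi(-D)+D\,\varphi(b)}{b+D}-\varphi(0)=bD\,\varphi[-D,0,b]\le-\frac{\alpha D^2}4=-\frac D{16}.\qedhere
\]
\end{proof}

\begin{lemma}[Per-epoch descent]\label{lem:epoch}
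The output $x^+$ of Algorithm \ref{alg:epoch} satisfies $F(x^+)\le F(\bar x)$. Moreover, $F(x^+)\le F(\bar x)-D/32$ or $\|\nabla F(x^+)\|\le1/3$.
\end{lemma}
\begin{proof}
All the points $y^s_k,v^s_k,w^s_k,z_s$ lie in $X$. On $X$, each $\nabla F_s$ is Lipschitz with constant $2\hat K+\sum_{s\le S}\mu_s\le L$. Put $\delta_s=\|z_s-z_{s-1}\|$. We have
\begin{equation}\label{eq:mono}
F_s(z_{s+1})+\frac{\mu_{s+1}}2\delta_{s+1}^2\le F_s(z_s),\qquad0\le s\le S.
\end{equation}
For $s<S$ this says $F_{s+1}(z_{s+1})\le F_{s+1}(z_s)$, which holds by monotonicity of the inner loop. For $s=S$ it is the descent inequality for a projected gradient step. As $F\le F_s$, it follows that $F\le F(\bar x)$ at all the points $y^s_k$ and $z_s$.

If an NC-pair is found, Lemma \ref{lem:test} now proves the claim. If none is found and $\delta_1\ge D/2$, then \eqref{eq:mono} with $s=0$ gives $F(z_1)\le F(\bar x)-\alpha D^2/8=F(\bar x)-D/32$.

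Suppose finally that no NC-pair is found and $\delta_1<D/2$. Fix $1\le s\le S$, drop the superscript $s$, and put $u=z_{s+1}$. Let $l_k$ be the linearization of $F_s$ at $v_k$. Because $\mu_1=\alpha$, the failure of \eqref{eq:nc} gives $l_k(y_k)\le F_s(y_k)$ and $l_k(u)\le F_s(u)$. The point $w_{k+1}$ minimizes $l_k+\frac{\theta_kL}2\|\cdot-w_k\|^2$ on $X$, so
\begin{align*}
F_s(y_{k+1})&\le(1-\theta_k)l_k(y_k)+\theta_kl_k(w_{k+1})+\frac{L\theta_k^2}2\|w_{k+1}-w_k\|^2\\
&\le(1-\theta_k)F_s(y_k)+\theta_kF_s(u)+\frac{L\theta_k^2}2\big(\|u-w_k\|^2-\|u-w_{k+1}\|^2\big).
\end{align*}
Subtract $F_s(u)$, divide by $\theta_k^2$ and sum over $k$. Here $\theta_0=1$, $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, and $F_s(y_k)\ge F_s(u)$ by \eqref{eq:mono}. Using \eqref{eq:mono} once more, we obtain
\[
\frac{\mu_{s+1}}2\delta_{s+1}^2\le F_s(z_s)-F_s(u)\le\frac{2L}{k_s^2}\|u-z_{s-1}\|^2\le\frac{\mu_{s+1}}{162}(\delta_s+\delta_{s+1})^2.
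\]
Hence $\delta_{s+1}\le\delta_s/8$. In particular $\|z_{S+1}-\bar x\|\le\frac87\delta_1<D$, so the last projection is inactive and $\|\nabla F_S(z_S)\|=\mu_{S+1}\delta_{S+1}$. Since $\nabla F(z_S)=\nabla F_S(z_S)-\sum_{s\le S}\mu_s(z_S-z_{s-1})$,
\[
\|\nabla F(z_S)\|\le\frac87\sum_{s=1}^{S+1}\mu_s\delta_s\le\frac{16}7\alpha\delta_1\le\frac27.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, Algorithm \ref{alg:outer} returns an $\epsilon$-stationary point $x$ with $f(x)\le f(x^0)$. It uses at most $C\min\{K,\,d^{1/3}K^{2/3}\}$ evaluations, where $K=K(f)$ and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Any output is correct by Lemma \ref{lem:normal}(i), which does not involve $\hat K$. For every guess we have $\hat KD\ge1/16$, and hence $4^{S-1}\le32\hat KD$. An epoch therefore costs $\cO(2^S)=\cO((\hat KD)^{1/2})$ evaluations, and a guess costs
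\[
\cO\big((\hat K/D)^{1/2}\big)=\cO\big(\min\{\hat K,\,d^{1/3}\hat K^{2/3}\}\big).
\]
This bound grows geometrically as $\hat K$ doubles. If $\hat K\ge K$, then $F\ge-1$ rules out $\lceil32/D\rceil+1$ successive decreases by $D/32$. By Lemma \ref{lem:epoch}, the algorithm stops at the latest during the first such guess, for which $\hat K\le2K$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
We prove the lower bound in a model that is stronger than the one used above. From now on $x^0=0$.

\begin{definition}
A \emph{$q$-parallel algorithm} works in rounds. In each round it submits at most $q$ points and receives the exact value and gradient of the objective at each of them. Its queries and its final output are arbitrary measurable functions of a random seed and of the answers from earlier rounds.
\end{definition}

\begin{remark}\label{rem:ad}
For a polynomial of degree at most $d$, interpolation expresses the vector $\nabla^jf(x)[h_1,\dots,h_{j-1},\cdot\,]$ through at most $d^d$ gradients. A lower bound on the number of rounds that holds for every $q$ thus also covers Hessian-vector products and all higher directional derivatives.
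\end{remark}

We first build a chain whose last coordinate is large at every approximate stationary point. We then hide its coordinates in a space of high dimension.

\subsection{A polynomial chain}
Fix an odd integer $r\ge1$ and an integer $m\ge2$. Put
\[
N=rm,\qquad T=Nm=rm^2,\qquad\varrho=2000N,\qquad p=6r-2.
\]
With the Chebyshev polynomial $\mathsf T_r$, define the nondecreasing polynomial
\[
\psi(s)=\int_0^s\Big(\frac{\varrho\,\mathsf T_r(\tau/\varrho)}{r\tau}\Big)^2d\tau
\]
of degree $2r-1$. For $r=1$ it is $\psi(s)=s$. The identity $|\mathsf T_r(\sin\theta)|=|\sin r\theta|$ gives $\psi'(s)\le\min\{1,(2000m/s)^2\}$ on $[-\varrho,\varrho]$, and $\psi'\ge0.98$ on $[-2,2]$. In particular $|\psi|\le4000m$ on $[-\varrho,\varrho]$, and $\psi(s_*)=1$ for some $s_*\in[1,1.03]$. Let
\[
U(s)=20\int_{s_*}^s\psi(\tau)^2(\psi(\tau)-1)\,d\tau.
\]
This polynomial has degree $p$ and has no linear or quadratic term. It is nonnegative and univariate, hence a sum of squares. The bounds on $\psi$ give
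\begin{gather}
U'(s)\le-8s^2\ \text{ for }|s|\le\tfrac12,\qquad U'(s)\le-\tfrac18\ \text{ for }s\le-\tfrac18,\label{eq:U1}\\
U(0)\le4,\qquad sU'(s)\ge-4\ \text{ on }\RR,\qquad|U''|=\cO(m^2)\ \text{ on }[-\varrho,\varrho],\label{eq:U2}
\end{gather}
with an absolute implied constant. The last estimate is where a large degree helps: the quartic potential would only satisfy $|U''|=\cO(r^2m^2)$ on this interval.

We call the indices in $\cH=\{m,2m,\dots,Nm\}$ \emph{hubs}. Let $a_i=1$ for $i\in\cH\cup\{0\}$ and $a_i=\sqrt m$ otherwise. For $z\in\RR^T$ put $s_0=1$, $s_i=a_iz_i$, and
\[
E(z)=\frac m2\sum_{i=1}^T(s_i-s_{i-1})^2+\sum_{i\in\cH}U(s_i).
\]
A number $\lambda$ is \emph{admissible} if $\lambda=0$, or if $r=1$ and $0\le\lambda\le1/100$. Positive values are needed only in Section \ref{sec:exponent}.

\begin{lemma}\label{lem:chain}
If $\|\nabla E(z)+\lambda z\|\le1/50$ for an admissible $\lambda$, then $z_T>1/2$.
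\end{lemma}
\begin{proof}
Let $g=\nabla E(z)+\lambda z$ and $s_{T+1}=s_T$. Then
\begin{equation}\label{eq:node}
m(2s_i-s_{i-1}-s_{i+1})+\mathbf 1_{i\in\cH}\,U'(s_i)=g_i/a_i-\lambda s_i/a_i^2,\qquad1\le i\le T.
\end{equation}
Write $\sigma_j=s_{jm}$ for $0\le j\le N$, $\sigma_{N+1}=\sigma_N$, and $Z=\max_i|s_i|$. For $1\le j\le N$, sum \eqref{eq:node} with the weights $h_i=\max\{0,1-|i-jm|/m\}$. Since $\sum_ih_i/a_i^2\le2$, this gives
\begin{equation}\label{eq:hub}
|e_j|\le\sqrt2\,\|g\|+2\lambda Z,\qquad\text{where }e_j:=2\sigma_j-\sigma_{j-1}-\sigma_{j+1}+U'(\sigma_j).
\end{equation}

We claim that $|e_j|<1/8$ for all $j$. This is clear if $\lambda=0$, so let $r=1$ and put $Z'=\max_j|\sigma_j|\ge1$. The inverse of the Dirichlet second-difference matrix on a segment of length $m$ has entries in $[0,m/4]$. So by \eqref{eq:node}, on each segment $[(j-1)m,jm]$ the sequence $s$ differs from its linear interpolant by at most $\|g\|+\lambda Z$. Thus $Z\le2Z'$. Suppose $Z'\ge2$, and take $j$ with $|\sigma_j|=Z'$. Neither $2\sigma_j-\sigma_{j-1}-\sigma_{j+1}$ nor $U'(\sigma_j)=20\sigma_j^2(\sigma_j-1)$ has sign opposite to $\sigma_j$. Then $|e_j|\ge40Z'$, contradicting \eqref{eq:hub}. Hence $Z\le4$, and the claim follows from \eqref{eq:hub}.

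If $\min_j\sigma_j\le-1/8$, then at a minimizing index $e_j\le U'(\sigma_j)\le-1/8$ by \eqref{eq:U1}, which is impossible. So all $\sigma_j$ exceed $-1/8$. If $j$ were the first index with $\sigma_j\le1/2$, then \eqref{eq:U1} would give
\[
e_j\le(2\sigma_j-8\sigma_j^2)-\tfrac12+\tfrac18\le-\tfrac14,
\]
which is again impossible. Therefore $z_T=\sigma_N>1/2$.
\end{proof}

\subsection{Hiding the chain}
Let $M$ be a large integer, and let $O_1,\dots,O_T$ be independent Haar distributed orthogonal $M\times M$ matrices. Fix a unit vector $v_0\in\RR^M$ and put $v_i=O_iv_{i-1}$. For $i\in\cH$ and $3\le j\le p$, let $\Gamma_{ij}\in(\RR^M)^{\otimes j}$ have independent standard Gaussian entries, independent of everything else. For $x=(x_1,\dots,x_T)\in(\RR^M)^T$, with the convention $x_0=v_0$, define
\begin{align}
P(x)&=\frac m2\sum_{i=1}^T\|a_ix_i-a_{i-1}O_ix_{i-1}\|^2+\sum_{i\in\cH}U(\langle v_i,x_i\rangle)+W(x),\label{eq:P}\\
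W(x)&=\eta\sum_{l=1}^{p/2}\|x\|^{2l}+\sum_{i\in\cH}\sum_{j=3}^p\nu_j\langle\Gamma_{ij},x_i^{\otimes j}\rangle,\qquad\nu_j=M^{5/8-j/2}.\nonumber
\end{align}
To find $v_T$ through the quadratic part, an algorithm has to apply $O_1,\dots,O_T$ one after another. The terms $U(\langle v_i,x_i\rangle)$ alone would reveal each hub direction at once, and the Gaussian terms prevent this. The noise level is large enough to conceal $v_i$ and small enough to preserve the sum-of-squares property. The next two lemmas, proved in the Appendix, make this precise. In both, all parameters other than $M$ are fixed.

\begin{lemma}\label{lem:mask}
For every $\Lambda>0$ there is $\eta>0$ such that the following hold with probability tending to one as $M\to\infty$. The polynomial $W$ is a sum of squares, $W(x)\le\langle x,\nabla W(x)\rangle$ for all $x$, and $\|\nabla W\|,\|\nabla^2W\|\le1/100$ on $B(0,\Lambda)$.
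\end{lemma}

\begin{lemma}\label{lem:hide}
Let $\zeta>0$, and let $x$ be the output of a $q$-parallel algorithm after $T-1$ rounds on $P$. The probability that $|\langle v_T,x_T\rangle|>\zeta\|x_T\|$ tends to zero as $M\to\infty$, uniformly over all such algorithms.
\end{lemma}

\begin{corollary}\label{cor:family}
For all $r,m,q$ there are a dimension $n$ and a family of polynomials $P$ on $\RR^n$, of degree at most $6r-2$, with the following properties.
\begin{itemize}
\item[(i)] Each $P$ is a sum of squares, $P(0)\le5N$, and $\|\nabla^2P\|\le Cm^2$ on $B(0,2000N)$ for an absolute constant $C$.
\item[(ii)] If $r=1$, then $P(x)\le\langle x,\nabla P(x)\rangle+4m$ for all $x$.
\item[(iii)] For every $q$-parallel algorithm with at most $rm^2-1$ rounds there is a member $P$ on which, with probability at least $0.9$, the output satisfies $\|\nabla P(x)+\lambda x\|>1/100$ for all admissible $\lambda$.
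\end{itemize}
\end{corollary}
\begin{proof}
After rotating each block, the Hessian of the first sum in \eqref{eq:P} becomes $A\otimes I_M$, where $A\succ0$ depends only on $r$ and $m$. The linear term has norm at most $m^{3/2}$. Whenever $\langle x,\nabla W(x)\rangle\ge0$ and $\lambda\ge0$, \eqref{eq:U2} therefore gives
\[
\langle x,\nabla P(x)+\lambda x\rangle\ge\lambda_{\min}(A)\|x\|^2-m^{3/2}\|x\|-4N.
\]
Choose $\Lambda\ge\varrho$, depending only on $r$ and $m$, such that the right side exceeds $\|x\|$ for $\|x\|\ge\Lambda$. Take $\eta$ from Lemma \ref{lem:mask} and put $\zeta=1/(2\Lambda)$. Take $M$ so large that the exceptional probabilities in Lemmas \ref{lem:mask} and \ref{lem:hide} are below $0.01$. The family consists of the realizations of $P$ that satisfy the conclusions of Lemma \ref{lem:mask}.

Part (i) follows from \eqref{eq:U2}, $\|A\|\le4m^2$ and $P(0)=m/2+NU(0)$. For (ii), we bound $\phi(x)-\langle x,\nabla\phi(x)\rangle$ for each part $\phi$ of $P$. For the convex quadratic it is at most $\phi(0)=m/2$, and for $W$ it is at most $0$. For each of the $m$ potentials it is $20(\frac1{12}+\frac23s^3-\frac34s^4)\le3$.

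For (iii), suppose that $\|\nabla P(x)+\lambda x\|\le1/100$. Then $\|x\|\le\Lambda$, so $\|\nabla(P-W)(x)+\lambda x\|\le1/50$. Put $z_i=\langle v_i,x_i\rangle$. Since $O_iv_{i-1}=v_i$, the function $P-W$ is $E(z)$ plus a function of the components $x_i-z_iv_i$. Hence $\|\nabla E(z)+\lambda z\|\le1/50$, and Lemma \ref{lem:chain} gives $\langle v_T,x_T\rangle>1/2\ge\zeta\|x_T\|$. Conditionally on $P$ belonging to the family, this has probability at most $0.01/0.99$. Averaging over $P$ proves (iii).
\end{proof}

\subsection{The complexity in terms of $K$ and $d$}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,K_0>0$ such that the following holds. For all $d\ge4$, $K\ge K_0$, $q\ge1$ and $\Delta,\epsilon>0$ there is a dimension $n$ in which every $q$-parallel algorithm with at most
\[
c\min\{K,\ d^{1/3}K^{2/3}\}
\]
rounds fails, with probability at least $0.9$, to output an $\epsilon$-stationary point of some sum of squares $f$ with $\deg f\le d$, $f(0)\le\Delta$ and $K(f)\le K$.
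\end{theorem}
\begin{proof}
With gap $5N$ and tolerance $1/100$, the ball $Y$ in \eqref{eq:K} is $B(0,2000N)$. The polynomials of Corollary \ref{cor:family} thus satisfy $K(P)\le C_*rm^3$ for an absolute constant $C_*\ge1$. Rescaling the variable and the values turns this gap and tolerance into $\Delta$ and $\epsilon$, and does not change \eqref{eq:K}.

Set $K_0=8C_*$. Let $r$ be the largest odd integer not exceeding $\min\{(d+2)/6,K/K_0\}$, and let $m=\lfloor(K/(C_*r))^{1/3}\rfloor\ge2$. Then $6r-2\le d$, $C_*rm^3\le K$, and
\[
rm^2-1=\Omega(r^{1/3}K^{2/3})=\Omega\big(\min\{d,K\}^{1/3}K^{2/3}\big).
\]
Corollary \ref{cor:family}(iii) with $\lambda=0$ completes the proof.
\end{proof}

\section{The optimal exponent of $1/\epsilon$}\label{sec:exponent}
Theorem \ref{thm:lower} allows the curvature to be large already at the initial point. We now bound it only on the unit ball, so that any large curvature must come from the growth of the polynomial. The hard instance is a long valley in one new variable $t$, and the chain is multiplied by powers of $t$. The main point is to exclude approximate stationary points in the early part of the valley, where the chain is still easy. In this section $d\ge4$ is even, since a nonconstant polynomial that is bounded below has even degree.

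Take $P$ from Corollary \ref{cor:family} with $r=1$, so that $P$ is quartic. Define
\begin{equation}\label{eq:valley}
G(y)=\frac{P(my)}{m^4},\qquad\Phi(t,x)=t^d\,G(x/t),\qquad\bar f(t,x)=\Big(1-\frac tR\Big)^2+\Phi(t,x)+\frac\mu2\|x\|^2,
\end{equation}
where now $R=m^{3/d}$, $\mu=c_1R^{-2/3}$ and $c_1=4^{2-d}/100$. As $G$ is a sum of squares of quadratics, $\Phi$ extends to a form of degree $d$ that is a sum of squares. So $\bar f$ is a coercive sum of squares with $\bar f(0)=1$.

By Corollary \ref{cor:family}(i), $G(0)\le5$ and $\|\nabla^2G\|\le C$ on the unit ball. Hence $0\le G(y)\le G(y)+G(-y)\le10+C$ there. The homogeneous parts of $G$ are fixed linear combinations of $G(ly/4)$, $0\le l\le4$, so they are bounded on the unit ball as well. By polarization there is a constant $C_d$, depending only on $d$, such that
\begin{equation}\label{eq:Phi}
\|\nabla\Phi(w)\|\le C_d\|w\|^{d-1},\qquad\|\nabla^2\Phi(w)\|\le C_d\|w\|^{d-2}\qquad\text{for all }w=(t,x).
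\end{equation}

\begin{lemma}\label{lem:valley}
There are $c_2,m_0>0$, depending only on $d$, with the following property. If $m\ge m_0$ and $\|\nabla\bar f(t,x)\|\le c_2/R$, then $|t|\ge R/4$, and $x'=mx/t$ satisfies $\|\nabla P(x')+\lambda x'\|\le1/100$ for an admissible $\lambda$.
\end{lemma}
\begin{proof}
Choose $c_2\le\min\{4^{1-d}/100,\,1/d\}$ so small that $3^{d-1}C_d(c_2/c_1)^3<1/2$. Put $\gamma=c_2/R$ and $\rho=\gamma/\mu=(c_2/c_1)R^{-1/3}\le1$. Let $J=\langle x,\nabla_x\Phi(t,x)\rangle$. Corollary \ref{cor:family}(ii) and the hypothesis give, respectively,
\begin{equation}\label{eq:J}
0\le\Phi(t,x)\le J+4(t/R)^d\qquad\text{and}\qquad J+\mu\|x\|^2\le\gamma\|x\|.
\end{equation}
In particular $J\le\gamma^2/(4\mu)$. Euler's identity $t\,\partial_t\Phi=d\,\Phi-J$ then yields
\begin{equation}\label{eq:euler}
|t\,\partial_t\Phi|\le\frac{d\gamma^2}{4\mu}+4d\,(t/R)^d.
\end{equation}

Suppose that $|t|<R/4$. The first term of $\bar f$ has slope at most $-1/R$, so $\partial_t\Phi\ge1/(2R)$. Also $4d(t/R)^d\le|t|/(4R)$. Hence \eqref{eq:euler} gives $|t|\le dR\gamma^2/\mu=dc_2\rho\le\rho$. For $m$ large it follows that $4(t/R)^d\le\mu\rho^2$. Then \eqref{eq:J} gives $\|x\|^2\le\rho\|x\|+\rho^2$, so $\|x\|\le2\rho$. By \eqref{eq:Phi},
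\[
\partial_t\Phi\le C_d(3\rho)^{d-1}\le3^{d-1}C_d\,\rho^3<\frac1{2R},
\]
a contradiction. Thus $|t|\ge R/4$. Finally,
\[
\nabla_x\bar f(t,x)=\frac{t^{d-1}}{m^3}\big(\nabla P(x')+\lambda x'\big),\qquad\lambda=\mu m^2t^{2-d}.
\]
Since $m^3=R^d$, we get $0\le\lambda\le4^{d-2}c_1R^{(4-d)/3}\le1/100$ and $\|\nabla P(x')+\lambda x'\|\le4^{d-1}c_2\le1/100$.
\end{proof}

\begin{theorem}\label{thm:exponent}
Let $d\ge4$ be even and let $\ell,\Delta>0$. Consider the polynomials of degree at most $d$, in any number of variables, with $\cL_1(B(0,1))\le\ell$ and $f(0)-\inf f\le\Delta$. For all $\epsilon\le\epsilon_0(d,\ell,\Delta)$, the number of evaluations needed to find an $\epsilon$-stationary point on this class is
\[
\Theta\bigg(\Big(\frac{\ell\,\Delta^{d-1}}{\epsilon^{d}}\Big)^{2/3}\bigg),
\]
with constants that depend only on $d$. Algorithm \ref{alg:outer} attains the upper bound. For every $q$, the lower bound holds for the number of rounds of any $q$-parallel algorithm with success probability above $0.1$, even on coercive sums of squares.
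\end{theorem}
\begin{proof}
A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2s)^k$ on $[-s,s]$ for $s\ge1$ \cite{BE}. Applying this to $\nabla^2f[e,e]$ along lines through the origin gives $K(f)\le\max\{1,8^{d-2}\ell\Delta^{d-1}\epsilon^{-d}\}$ for $\epsilon\le\Delta$. The upper bound follows from Theorem \ref{thm:upper}.

For the lower bound, let $b=(2C_d\Delta/\ell)^{1/d}$, and let $m$ be the largest integer with $m^{3/d}\le c_2\Delta/(b\epsilon)$. Use the family of Corollary \ref{cor:family} with parameters $(1,m,5q)$, and put $f(w)=\Delta\,\bar f(w/b)$. Then $f\ge0$ and $f(0)=\Delta$. By \eqref{eq:Phi},
\[
\cL_1(B(0,1))\le\Delta b^{-2}(2R^{-2}+\mu)+C_d\Delta b^{-d}\le\ell
\]
for small $\epsilon$, because $R\to\infty$ and $\mu\to0$ as $\epsilon\to0$. If $w$ is $\epsilon$-stationary for $f$, then $\|\nabla\bar f(w/b)\|\le c_2/R$, and Lemma \ref{lem:valley} applies.

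The value and gradient of $\bar f$ at $(t,x)$ are determined by those of the homogeneous parts of $P$ at $x$. These in turn are determined by the values and gradients of $P$ at $0,x,\dots,4x$. A $q$-parallel algorithm for $f$ therefore gives a $5q$-parallel algorithm, with the same number of rounds, for the task in Corollary \ref{cor:family}(iii). So it needs at least $m^2=\Omega_d\big((\ell\Delta^{d-1}\epsilon^{-d})^{2/3}\big)$ rounds.
\end{proof}

\section{Comparison of different algorithms}
Table \ref{tab} compares the bounds on the class of Theorem \ref{thm:exponent} for fixed $\ell$ and $\Delta$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Degree $d$ & Quartics\\
\hline
BPG \cite{JZ}; SLO with gradient steps \cite{ZH} & $\cO(\epsilon^{-d})$ & $\cO(\epsilon^{-4})$\\
Accelerated SLO \cite{ZH} & $\tilde\cO(\epsilon^{-3d/4})$ & $\tilde\cO(\epsilon^{-3})$\\
Algorithm \ref{alg:outer} & $\cO(\epsilon^{-2d/3})$ & $\cO(\epsilon^{-8/3})$\\
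\hline
Every randomized first-order algorithm & $\Omega(\epsilon^{-2d/3})$ & $\Omega(\epsilon^{-8/3})$\\
\hline
\end{tabular}
\caption{Dimension-free number of evaluations needed to reach $\|\nabla f(x)\|\le\epsilon$.}\label{tab}
\end{table}

\noindent\textbf{SLO with gradient steps, and BPG.} The first row is attained on a bivariate polynomial. Take $f(t,y)=(1-\epsilon t)^2+t^{d-2}y^2$ and start at the origin. Both methods stay on the line $y=0$ and must reach $t\ge1/(2\epsilon)$. For the projected and truncated gradient subroutines of \cite{ZH}, the stepsize at $(t,0)$ is at most $\min\{1,\frac12t^{2-d}\}$, while the gradient has norm at most $2\epsilon$. Crossing $[1/(4\epsilon),1/(2\epsilon)]$ therefore takes $\Omega(\epsilon^{-d})$ steps. For BPG with kernel $h(w)=\|w\|^d+\|w\|^2$ and a constant stepsize, $\partial_th$ grows by $\cO(\epsilon)$ per step and must reach $\Omega(\epsilon^{1-d})$. This gives the same count.

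\vspace{0.2cm}
\noindent\textbf{Accelerated SLO.} This method exploits a locally Lipschitz Hessian and needs estimates of two local constants. For a polynomial, the Hessian bound already controls the fourth derivative (Lemma \ref{lem:normal}(iii)). Algorithm \ref{alg:outer} uses this to save a further factor $\epsilon^{-d/12}$. For Examples \ref{ex:tensor} and \ref{ex:net}, the guarantee improves from $\tilde\cO(\epsilon^{-3k/2})$ to $\cO(\epsilon^{-4k/3})$.

\section{Conclusion}
On polynomials of degree at most $d$, the SLO bound $K$ can be replaced by $\min\{K,d^{1/3}K^{2/3}\}$, and for $d\ge4$ no first-order algorithm does better by more than a constant factor. In terms of data on the unit ball, the optimal rate is $\epsilon^{-2d/3}$. An exponent that grows with the degree is thus a property of the problem class, and no choice of kernel or local scheme removes it. Our lower bounds concern general polynomial least squares in high dimension. They do not exclude faster methods for a particular model such as Example \ref{ex:tensor} or \ref{ex:net}, or bounds that depend on the dimension.

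\appendix
\section{Proof of Lemma \ref{lem:mask}}
All estimates in this proof hold with probability tending to one. The operator norm of $\Gamma_{ij}$ as a multilinear form is $\cO(\sqrt M)$ \cite{TS}, and $\nu_j\sqrt M\to0$ for $j\ge3$. So the term $W_{ij}(x)=\nu_j\langle\Gamma_{ij},x_i^{\otimes j}\rangle$ satisfies $\|\nabla^kW_{ij}(x)\|\le o(1)\|x\|^{j-k}$ for $k=0,1,2$, uniformly in $x$. For small $\eta$ this gives the bounds on $B(0,\Lambda)$. Moreover,
\[
\langle x,\nabla W(x)\rangle-W(x)=\eta\sum_l(2l-1)\|x\|^{2l}+\sum_{i,j}(j-1)W_{ij}(x)\ge(\eta-o(1))(\|x\|^2+\|x\|^p)\ge0.
\]

It remains to show that $W$ is a sum of squares. Put $\kappa=\eta/(Np)$ and write $y=x_i$. There are fewer than $Np$ terms $W_{ij}$, and $\|x\|^{2l}-\|y\|^{2l}$ is a sum of squares. It therefore suffices to show that each $W_{ij}+\kappa\sum_{l=1}^{p/2}\|y\|^{2l}$ is a sum of squares.

\vspace{0.1cm}
\noindent\textbf{Case 1: $j\ge4$.} Let $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil\le p/2$. Viewed as an $M^a\times M^b$ matrix, $\Gamma_{ij}$ has norm $\cO(M^{b/2})$, and $\nu_jM^{b/2}\to0$. Hence $W_{ij}+\frac\kappa2(\|y\|^{2a}+\|y\|^{2b})$ is a positive semidefinite quadratic form evaluated at $(y^{\otimes a},y^{\otimes b})$.

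\vspace{0.1cm}
\noindent\textbf{Case 2: $j=3$.} We use the certificate of \cite{HSS}. Write $\langle\Gamma_{i3},y^{\otimes3}\rangle=\sum_{l=1}^My_l\,Q_l(y)$, where $Q_l(y)=y^\top A_ly$ and the $A_l$ are independent Gaussian matrices. Then
\[
\sum_lQ_l(y)^2=M\|y\|^4+(y\otimes y)^\top\Xi\,(y\otimes y),\qquad\Xi=\sum_l\big(A_l\otimes A_l-\EE[A_l\otimes A_l]\big).
\]
Symmetrization and the bound for matrix Rademacher series \cite[Theorem 4.1.1]{Tropp} give
\[
\EE\|\Xi\|=\cO\Big(\big(\log M\cdot\textstyle\sum_l\EE\|A_l\|^4\big)^{1/2}\Big)=\cO\big(M^{3/2}\sqrt{\log M}\big).
\]
Since $\nu_3^2=M^{-7/4}$, we have $\nu_3^2(M+\|\Xi\|)=o(1)$. Thus $\kappa\|y\|^4-\frac{\nu_3^2}{4\kappa}\sum_lQ_l(y)^2$ is a sum of squares. Adding $\sum_l\big(\sqrt\kappa\,y_l+\frac{\nu_3}{2\sqrt\kappa}Q_l(y)\big)^2$ to it gives $W_{i3}+\kappa\|y\|^2+\kappa\|y\|^4$. \qed

\section{Proof of Lemma \ref{lem:hide}}
We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. Implied constants below depend neither on $M$ nor on the algorithm. We first treat algorithms that see only the orthogonal matrices. A \emph{product procedure} knows $v_0$ and has a random seed that is independent of $O_1,\dots,O_T$. In each round, and for each $i$, it obtains at most $q+1$ products $O_iy$ and at most $q+1$ products $O_i^\top y$. The vectors $y$ depend only on the seed and on earlier rounds.

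\begin{lemma}\label{lem:product}
Let $0\le t<i\le T$ and $k=2(q+1)T$. Let $V\subseteq\RR^M$ be a subspace of dimension at most $k$ that is determined by the seed and the first $t$ rounds of a product procedure. Then $\big(\EE\|\Pi_Vv_i\|^b\big)^{1/b}=\cO(M^{-1/2})$ for every fixed $b\ge1$.
\end{lemma}
\begin{proof}
Fix the seed, and write $\|\cdot\|_b$ for the $L^b$ norm of the length of a random vector. Let $\cD_i^t$ be the span of the vectors submitted to $O_i$ and the vectors returned by $O_i^\top$ in the first $t$ rounds. Its dimension is at most $k$, and these rounds reveal exactly the restrictions of the $O_i$ to the $\cD_i^t$. Given these rounds, the matrices remain independent, and $O_i$ restricts to a uniformly distributed isometry from $(\cD_i^t)^\perp$ onto $(O_i\cD_i^t)^\perp$. This follows from the invariance of Haar measure, by revealing one product at a time.

The vector $v_{i-1}$ depends only on $O_1,\dots,O_{i-1}$. Given the first $t$ rounds and $v_{i-1}$, the vector $O_i(I-\Pi_{\cD_i^t})v_{i-1}$ is therefore uniform on a sphere of radius at most $1$ in a space of dimension at least $M-k$. Its projection onto $V$ has $L^b$ norm $\cO(M^{-1/2})$. Hence
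\begin{equation}\label{eq:step1}
\|\Pi_Vv_i\|_b\le\|\Pi_{\cD_i^t}v_{i-1}\|_b+\cO(M^{-1/2}).
\end{equation}
This proves the lemma for $t=0$, since $\cD_i^0=\{0\}$.

For $t\ge1$, let $V'$ be the span of $\cD_i^{t-1}$ and the vectors submitted to $O_i$ in round $t$. It is determined by the first $t-1$ rounds. Condition on those rounds, on $O_1,\dots,O_{i-1}$, and on the restriction of $O_i$ to $V'$. The orthogonal complement of $V'$ in $\cD_i^t$ is then the image under $O_i^\top$ of a fixed subspace of $(O_iV')^\perp$. So it is a uniformly distributed subspace of $(V')^\perp$ of dimension at most $k$, and
\begin{equation}\label{eq:step2}
\|\Pi_{\cD_i^t}v_{i-1}\|_b\le\|\Pi_{V'}v_{i-1}\|_b+\cO(M^{-1/2}).
\end{equation}
As $t-1<i-1$, the lemma follows from \eqref{eq:step1} and \eqref{eq:step2} by induction on $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Fix the seed of the algorithm. Write $U(s)=U(0)+\sum_{j=3}^p\beta_js^j$, and let $\TT=\bigoplus_{j=3}^p(\RR^M)^{\otimes j}$. For a hub $i$, define the elements
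\[
\Theta_i=\big(\beta_j\nu_j^{-1}v_i^{\otimes j}\big)_{j=3}^p,\qquad Z_i=\Theta_i+(\Gamma_{ij})_{j=3}^p
\]
of $\TT$. Apart from known terms and the quadratic part, $P(x)$ equals $\sum_{i,j}\nu_j\langle Z_{ij},x_i^{\otimes j}\rangle$.

\vspace{0.1cm}
\noindent\textbf{Step 1: a stronger oracle.} For a subspace $V\subseteq\RR^M$, let $\TT(V)\subseteq\TT$ be spanned by the product tensors in which all factors, with at most one exception, lie in $V$. Let $V_i^t$ be the span of the $i$-th blocks of the points submitted in rounds $1,\dots,t$. This subspace is determined by the first $t-1$ rounds. Let $\Pi_i^t$ be the projection onto the orthogonal complement of $\TT(V_i^{t-1})$ in $\TT(V_i^t)$. In round $t$ we reveal
\begin{itemize}
\item $O_ix_{i-1}$ and $O_i^\top x_i$, for every $i$ and every submitted point $x$;
\item the vector $v_t=O_tv_{t-1}$;
\item $\Pi_i^tZ_i$, for every hub $i$.
\end{itemize}
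Together with the earlier answers, these data determine $P$ and $\nabla P$ at the submitted points. Let $\mathbb P$ be the joint law of $O_1,\dots,O_T$ and the answers in the $T-1$ rounds. The range of $\Pi_i^t$ is determined by the past and is orthogonal to all earlier ranges for the same hub. Thus, given the matrices and the past, the answers $\Pi_i^tZ_i$ are independent Gaussians with means $\Pi_i^t\Theta_i$ and covariances $\Pi_i^t$.

\vspace{0.1cm}
\noindent\textbf{Step 2: a comparison law.} Define $\mathbb Q$ in the same way, except that the mean $\Pi_i^t\Theta_i$ is replaced by zero whenever $t\le i$. Each remaining mean involves only a vector $v_i$ with $i<t$, which has already been revealed. Under $\mathbb Q$, all Gaussian answers can therefore be simulated from an independent seed. The whole interaction is then a product procedure, and Lemma \ref{lem:product} applies to it.

\vspace{0.1cm}
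\noindent\textbf{Step 3: the two laws are close.} Let $V_i=V_i^{\min\{i,T-1\}}$. This subspace is determined by fewer than $i$ rounds. The chain rule for relative entropy and the orthogonality of the ranges give
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac12\sum_{i\in\cH}\EE_{\mathbb Q}\|\Pi_{\TT(V_i)}\Theta_i\|^2.
\]
For a unit vector $v$ with $\|\Pi_Vv\|=\omega$, expanding $v^{\otimes j}$ along $V\oplus V^\perp$ gives
\[
\|\Pi_{\TT(V)}v^{\otimes j}\|^2=\omega^{2j}+j\omega^{2j-2}(1-\omega^2)\le j\omega^{2j-2}.
\]
By Lemma \ref{lem:product}, $\EE_{\mathbb Q}\|\Pi_{V_i}v_i\|^{2j-2}=\cO(M^{1-j})$. Since $\nu_j^{-2}=M^{j-5/4}$, we conclude that $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\cO(M^{-1/4})$.

\vspace{0.1cm}
Finally, the span of the last block of the output is determined by $T-1$ rounds. By Lemma \ref{lem:product} and Markov's inequality, the event $|\langle v_T,x_T\rangle|>\zeta\|x_T\|$ has probability $\cO(M^{-1})$ under $\mathbb Q$. By Pinsker's inequality, it has probability $\cO(M^{-1/8})$ under $\mathbb P$.
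\end{proof}

\end{document}
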